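\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\paragraph{#1:}}{\hfill$\square$\medskip}

\def\Reals{\mathbb{R}}
\def\V{\mathcal{V}}
\def\ii{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Consistency in quasi-periodic environments:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On-line learning can be modeled by a damped second-order equation driven by the
input stream. For this model, the main theorem of Bellettini, Betti and Gori
asserts that if the loss has positive Hessian and the input recurs with error
$O(t^{-p})$, then the weights recur with error $O(t^{1/2-p})$. As an estimate
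uniform in time, this is false without further hypotheses. Besides boundedness
assumptions, we add a lower bound on the damping and a bound on the drift of the
pseudo-period, and we show that both bounds are sharp. The corrected theorem is
proved by differentiating one quadratic form. The proof quotes no stability
theory, allows arbitrary masses, and gives the better rate $O(t^{-p})$ when the
pseudo-period is constant or drifts slowly enough.
\end{abstract}

\section{Introduction}
An agent that learns from a stream of data should respond in nearly the same way
when nearly the same input returns. Bellettini, Betti and Gori~\cite{BBG} studied
this requirement for the dissipative dynamics that arise from the principle of
least cognitive action~\cite{BG}. Their main result~\cite[Theorem~2]{BBG}
transfers the approximate recurrence of the input to the weights. Its proof
passes through three lemmas: a matrix-measure stability test quoted from Sun,
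Wang and Zhong~\cite{SWZ}, a diagonalization argument intended to verify that
test, and an input--output estimate based on the transition matrix.

We do not prove that theorem under its printed hypotheses, because in its
intended asymptotic sense it is false. We give explicit counterexamples and a
short, self-contained proof of a corrected statement. The corrected statement
covers the setting in which the original argument is valid, and improves the rate
there. One energy inequality replaces all three lemmas.

The method has well-known antecedents. Quadratic Lyapunov functions with a
position--velocity cross term are classical, and so is their combination with a
sector inequality, which is the mechanism of the circle criterion
(see~\cite{Khalil}, and~\cite{UPS} for the heavy ball method). The closest result
is due to Monmarch\'e~\cite[Proposition~4]{Mon}, following work of Dalalyan and
Riou-Durand~\cite{DR} among others. For unit masses, he showed that the damping
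threshold used below is the sharp condition for contraction of Langevin dynamics.
The threshold is therefore not ours. We give a direct calculation that also
handles unequal masses and forcing terms. It is likewise known that contracting
systems entrain to periodic inputs~\cite{LS,RBS}; for almost periodic inputs
see~\cite{KK}. Parametric resonance in learning with momentum was studied by
Banman et al.~\cite{Banman}, and our resonant example is the rotating shaft with
unequal stiffnesses from rotor dynamics~\cite{Smith}. We know of no earlier
correction or alternative proof of the theorem in~\cite{BBG}.

Section~\ref{laws} fixes the model and Section~\ref{energy} proves the energy
inequality. Section~\ref{quasi} derives the corrected theorem and states its
limits, and Section~\ref{conc} concludes. The appendix contains two
counterexamples, which the proof of the corrected theorem does not use.

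\section{Cognitive action laws of learning}
\label{laws}
The agent receives a $C^1$ input $x:[0,\infty)\to\Reals^d$ and has a $C^2$ loss
$\V(x,w)$. As in~\cite{BBG}, its weights $w:[0,\infty)\to\Reals^m$ obey
\begin{equation}
  M\ddot w(t)+\theta\dot w(t)+\V_w(x(t),w(t))=0,
\label{law}
\end{equation}
where $\theta>0$ is the damping and $M=\operatorname{diag}(m_1,\dots,m_m)$ is a
matrix of positive masses. We set $\mu=\max_i m_i$, and write $J^w$ and $J^x$ for
the Jacobians of $\V_w$ with respect to $w$ and $x$. The matrix $J^w$ is a
Hessian, so it is symmetric. Norms are Euclidean, and $f=O(\rho)$ means that
$\norm{f(t)}\le C\rho(t)$ for some constant $C$ and all $t\ge0$.

\section{Energy balance}
\label{energy}
The balance of the mechanical energy involves the time derivative of the
potential. We avoid that term by using an energy with constant coefficients.
Given $0<\lambda\le\Lambda$, consider the condition
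\begin{equation}
  \theta>\sqrt{\mu}\,\bigl(\sqrt\Lambda-\sqrt\lambda\bigr).
\label{damping}
\end{equation}

\begin{theorem}
\label{decay}
Let $J(t)$ be symmetric matrices with spectrum in $[\lambda,\Lambda]$, and assume
Eq.~\eqref{damping}. Let $\rho(t)=(\alpha+t)^{-r}$ with $\alpha>0$ and $r\ge0$.
If differentiable functions $u,v:[0,\infty)\to\Reals^m$ satisfy
\[
  \dot u=v+O(\rho),\qquad M\dot v=-\theta v-Ju+O(\rho),
\]
then $u=O(\rho)$ and $v=O(\rho)$.
\end{theorem}

\begin{proof}
Put $g=\sqrt{\lambda\Lambda}$ and $D=(\sqrt\Lambda-\sqrt\lambda)^2$. By
Eq.~\eqref{damping} we can choose $k$ with $D<k<\theta^2/\mu$. Define
\[
  H=\theta\,v\cdot Mv+k\,u\cdot Mv+\theta\,(g+k/2)\norm{u}^2 .
\]
This form is positive definite, since in the $i$-th coordinate its discriminant
is $km_i(km_i-2\theta^2)-4\theta^2m_ig<0$. When we differentiate it, the terms
$\pm k\theta\,u\cdot v$ cancel and we get
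\[
  \dot H=-2\theta^2\norm{v}^2+k\,v\cdot Mv-k\,u\cdot Ju
         -2\theta\,v\cdot(J-gI)u+O(\rho\sqrt H).
\]
The matrix $(J-gI)^2-DJ=(J-\lambda I)(J-\Lambda I)$ is negative semidefinite, so
\[
  -2\theta\,v\cdot(J-gI)u\le\theta^2\norm{v}^2+\norm{(J-gI)u}^2
  \le\theta^2\norm{v}^2+D\,u\cdot Ju .
\]
Hence, by Young's inequality, there are constants $c,C>0$ such that
\[
  \dot H\le-(\theta^2-k\mu)\norm{v}^2-(k-D)\lambda\norm{u}^2+O(\rho\sqrt H)
  \le-cH+C\rho^2 .
\]
Therefore $H(t)\le e^{-ct}H(0)+C\int_0^te^{-cs}\rho(t-s)^2\,ds$. Since
$\rho(t-s)\le(1+s/\alpha)^r\rho(t)$ for $0\le s\le t$, this gives $H=O(\rho^2)$.
\end{proof}

\section{Quasi-periodic environments}
\label{quasi}
We use the notion of recurrence introduced in~\cite{BBG}, on the whole half-line.

\begin{definition}
The environment is {\em quasi-periodic of order $p$} if there are
$\alpha,\epsilon>0$ and a differentiable {\em pseudo-period}
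$\tau:[0,\infty)\to(0,\infty)$ such that $\gamma(t)=t+\tau(t)$ satisfies
$\gamma'\ge1$ and
\[
  \norm{x(t)-x(\gamma(t))}\le\frac{\epsilon}{(\alpha+t)^p}
  \qquad\text{for all }t\ge0 .
\]
\end{definition}
The definition in~\cite{BBG} asks for $\gamma'>1$, although constant $\tau$ is
offered there as the basic example. We allow both. All our counterexamples have
$\gamma'>1$.

Let $S_t$ be the segment from $(x(t),w(t))$ to $(x(\gamma(t)),w(\gamma(t)))$.
Theorem~2 of~\cite{BBG} assumes that the eigenvalues of $J^w$ have a positive
lower bound on these segments and that the order is $p>0$, $p\ne1/2$. Its
conclusion is
\begin{equation}
  \norm{w(t)-w(\gamma(t))}\le\frac{B_w}{(\alpha+t)^{p-1/2}} .
\label{claim}
\end{equation}
On a finite horizon $[0,T]$, with $B_w$ allowed to depend on $T$, this holds
simply because a continuous function on $[0,T]$ is bounded. The substantive
assertion, and the one used later in~\cite{BBG}, is that one constant works for
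all $t\ge0$. We understand Eq.~\eqref{claim} in this sense.

\begin{theorem}
\label{main}
Let $w$ solve Eq.~\eqref{law}, let $p>0$ and $0\le r\le p$, and assume:
\begin{enumerate}
\item[i.] {\em Positive spectrum}: on all the segments $S_t$, the spectrum of
  $J^w$ lies in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$, and
  $\norm{J^x}\le B_J$ for a constant $B_J$.
\item[ii.] {\em Quasi-periodicity}: the environment has order $p$.
\item[iii.] {\em Damping}: Eq.~\eqref{damping} holds.
\item[iv.] {\em Slow drift}: either $\tau$ is constant, or $\dot x$ is bounded
  and $\tau'=O((\alpha+t)^{-r})$.
\end{enumerate}
Then there is $B_w>0$ such that
\[
  \norm{w(t)-w(\gamma(t))}\le\frac{B_w}{(\alpha+t)^{r}}
  \qquad\text{for all }t\ge0 .
\]
For $r=0$ the bound on $\tau'$ can be omitted. The choice $r=\max\{p-1/2,0\}$
gives Eq.~\eqref{claim}.
\end{theorem}

\begin{proof}
Put $\rho=(\alpha+t)^{-r}$, $u=w-w\circ\gamma$ and $v=\dot w-\dot w\circ\gamma$.
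Let $J(t)$ be the average of $J^w$ over $S_t$. It is symmetric, with spectrum in
$[\lambda,\Lambda]$. Integrating the derivative of $\V_w$ along $S_t$, and using
i, ii and $r\le p$, we find
\begin{equation}
  \V_w(x(t),w(t))-\V_w(x(\gamma(t)),w(\gamma(t)))=J(t)u(t)+O(\rho).
\label{secant}
\end{equation}
Since $\gamma'=1+\tau'$, the chain rule and Eq.~\eqref{law} at the times $t$ and
$\gamma(t)$ give
\begin{equation}
  \dot u=v-\tau'\,(\dot w\circ\gamma),\qquad
  M\dot v=-\theta v-Ju-\tau'M(\ddot w\circ\gamma)+O(\rho).
\label{difference}
\end{equation}
By Theorem~\ref{decay}, it suffices to show that the two terms containing $\tau'$
are $O(\rho)$. They vanish if $\tau$ is constant. Otherwise $\dot x$ is bounded,
and differentiating Eq.~\eqref{law} yields
\[
  M\dddot w=-\theta\ddot w-J^w\dot w-J^x\dot x=-\theta\ddot w-J^w\dot w+O(1),
\]
where the Jacobians are evaluated at $(x(t),w(t))\in S_t$. Theorem~\ref{decay},
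with exponent $0$, shows that $\dot w$ and $\ddot w$ are bounded. The two terms
are therefore $O(\rho)$ by iv.

If $r=0$ and no bound on $\tau'$ is assumed, $\dot w$ and $\ddot w$ are still
bounded. Eqs.~\eqref{law} and~\eqref{secant} then give
$\lambda\norm{u}\le\norm{Ju}=O(1)$ directly.
\end{proof}

Let us compare these hypotheses with those of~\cite{BBG}. The upper bounds in i
are used in the original proof, though they are absent from its statement. The
bound on $\dot x$ is a hypothesis of~\cite[Theorem~3]{BBG}. The two substantial
additions correspond to two gaps. First, the original difference equation omits
the chain-rule terms of Eq.~\eqref{difference}, which is justified when $\tau$ is
constant but not in general. Second, the original proof takes unit masses and
needs $\sup_t\norm{(a\theta-a^2)I-J(t)}<a^2$ for some $a\in(0,\theta/2)$, but
\cite[Lemma~2]{BBG} checks this only at the smallest eigenvalue. When that
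inequality does hold, the spectrum lies in $(0,\theta^2/2)$, and
Eq.~\eqref{damping} follows. So in the setting where both steps are valid,
Theorem~\ref{main} applies with $r=p$ and improves Eq.~\eqref{claim} by a factor
$(\alpha+t)^{1/2}$.

Neither gap can be closed by a different argument, as the next theorem shows. Its
proof is in Appendix~\ref{app}.

\begin{theorem}
\label{sharp}
The damping threshold and the drift exponent in Theorem~\ref{main} are sharp. In
each case below, $\dot x$ is bounded and the environment is quasi-periodic of
every order, with $\gamma'>1$.
\begin{enumerate}
\item[a.] Whenever $0<\theta\le\sqrt\mu\,(\sqrt\Lambda-\sqrt\lambda)$, there is a
  system with two weights that satisfies i, satisfies iv for every $r$, and has
  $\norm{w(t)-w(\gamma(t))}\to2$. If $\theta$ is strictly below the threshold and
  the bound on $J^x$ is dropped, this distance can grow exponentially.
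\item[b.] For every $r>0$ and $\theta\ge2$ there is a system with one weight that
  satisfies i, iii and iv, and for which $|w(t)-w(\gamma(t))|$ is not
  $o(t^{-r})$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
Part a refutes \cite[Theorem~2]{BBG}, as printed, for every $p$. Part b, with
$r<p-1/2$, shows that for $p>1/2$ large damping alone does not restore
Eq.~\eqref{claim}.

From Eq.~\eqref{claim}, Theorems~3 and~4 of~\cite{BBG} deduce that the
environmental energy $E(T)=\int_0^T\V_x\cdot\dot x\,dt$ stays bounded and that
$w(t)$ converges. They assume that $p>3/2$ and that $\dot x$ and the Jacobians of
$\V_x$ are bounded. These statements fail too. Moreover, Eq.~\eqref{claim} is not
rescued by assuming $\inf\gamma'>1$ together with the border conditions
$\dot w(0)=\dot w(\infty)=0$ of~\cite[Section~2]{BBG}.

\begin{theorem}
\label{noconv}
Let $M=I$, $\theta>0$ and $\V(x,w)=\frac12\norm{w-x}^2$, so that i and iii hold
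with $\lambda=\Lambda=1$. Each of the following occurs in an environment that has
bounded $\dot x$ and is quasi-periodic of every order, with $\gamma'>1$.
\begin{enumerate}
\item[a.] Condition iv holds for every $r$, but some solution has unbounded
  environmental energy and does not converge.
\item[b.] The derivative $\gamma'$ is constant, and every solution satisfies
  $\dot w\to0$, fails to converge, and violates Eq.~\eqref{claim} for all
  $p>3/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a, take $x(t)=-\theta\sin t$ and $\gamma(t)=t+2\pi-e^{-t}$, so that
$|x(t)-x(\gamma(t))|\le\theta e^{-t}$. Then $w(t)=\cos t$ solves Eq.~\eqref{law},
and $\V_x\dot x=\theta\cos^2t+\theta^2\sin t\cos t$. Hence
$E(n\pi)=n\pi\theta/2$.

For b, identify $\Reals^2$ with $\mathbb{C}$ and take $x(t)=e^{\ii\log(1+t)}$ and
$\gamma(t)=e^{2\pi}(1+t)-1$. Then $x\circ\gamma=x$,
$\dot x\circ\gamma=e^{-2\pi}\dot x$ and $|\dot x|=(1+t)^{-1}$. For any solution
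$w$, the function $u=w-x+\theta\dot x$ satisfies
\[
  \ddot u+\theta\dot u+u=(\theta^2-1)\ddot x+\theta\dddot x=O((1+t)^{-2}).
\]
By Theorem~\ref{decay}, $u$ and $\dot u$ are $O((1+t)^{-2})$. Thus $\dot w\to0$
and $w-x\to0$, so $w$ has no limit. Finally,
$(1+t)\,|w(t)-w(\gamma(t))|\to\theta(1-e^{-2\pi})>0$, which contradicts
Eq.~\eqref{claim} when $p>3/2$.
\end{proof}

\section{Conclusions}
\label{conc}
The passage from recurrent inputs to recurrent weights rests on one quadratic
energy inequality, applied to the velocity and to the difference of the states
across a pseudo-period. Positivity of the Hessian is not enough for this passage.
The damping must exclude resonance, and the pseudo-period must drift slowly.
Under these conditions the estimate of~\cite{BBG} holds, and it improves to
$O(t^{-p})$ when $\tau'=O(t^{-p})$. The weights are then asymptotically
consistent, although they need not converge.

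\appendix
\section{Instability results on time-varying linear systems}
\label{app}
The first construction uses a Hessian whose eigenvectors rotate.

\begin{proof}[Proof of Theorem~\ref{sharp}a]
Identify the input and weight spaces with $\mathbb{C}$. Let $M=\mu I$,
$c=(\lambda+\Lambda)/2$ and
\[
  \V(x,w)=\tfrac12\bigl(c|w|^2+\operatorname{Re}(\bar xw^2)\bigr),
  \qquad\text{so that}\quad\V_w=cw+x\bar w .
\]
The eigenvalues of $J^w$ are $c\pm|x|$, and $\norm{J^x}=|w|$. With $g$ and $D$ as
in Section~\ref{energy}, put $\Omega=\sqrt{g/\mu}$ and $P(s)=\mu s^2+\theta s+c$.
For $\sigma\ge0$, substitution shows that
\[
  w(t)=e^{(\sigma+\ii\Omega)t},\qquad
  x(t)=-P(\sigma+\ii\Omega)\,e^{2\ii\Omega t}
\]
satisfy Eq.~\eqref{law}. Take $\gamma(t)=t+(\pi-e^{-t})/\Omega$. Then
$\tau'=e^{-t}/\Omega$ and $x-x\circ\gamma=O(e^{-t})$, whereas
\[
  e^{-\sigma t}\,|w(t)-w(\gamma(t))|\longrightarrow1+e^{\sigma\pi/\Omega}.
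\]
Since $P(\ii\Omega)=D/2+\ii\theta\Omega$ and $\theta^2\le\mu D$, we have
\[
  |P(\ii\Omega)|^2=\frac{D^2}{4}+\frac{g\theta^2}{\mu}
  \le\frac{D^2}{4}+gD=\Bigl(\frac{\Lambda-\lambda}{2}\Bigr)^2 .
\]
For $\sigma=0$ it follows that $|x|\le(\Lambda-\lambda)/2$ and $|w|\le1$ on every
$S_t$, which gives i. If $\theta^2<\mu D$, the last inequality is strict, so the
spectrum remains in $[\lambda,\Lambda]$ for small $\sigma>0$.
\end{proof}

The second construction follows the day-night scheme of~\cite{BBG}. All days are
identical, and occasionally the nights become slightly longer.

\begin{proof}[Proof of Theorem~\ref{sharp}b]
Take unit mass and $\V=\frac12(w-x)^2$, so that i and iii hold. Let $\chi$ be
smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$. Let $\beta>0$ solve $\beta^2-\theta\beta+1=0$, and put
$f(t)=\chi(t)e^{-\beta t}$. Then $h=\ddot f+\theta\dot f+f$ is supported in
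$[0,1]$.

For $n\ge0$, let $\delta_n=n^{-r}$ if $n\in\{1,2,4,8,\dots\}$ and $\delta_n=0$
otherwise. Put $\ell_n=2+\sum_{j<n}\delta_j$ and $t_n=\sum_{j<n}\ell_j$. Then
$L=\sup_n\ell_n$ is finite and $2n\le t_n\le Ln$. Define the locally finite sums
\[
  w(t)=\sum_n f(t-t_n),\qquad x(t)=\sum_n h(t-t_n),\qquad
  \gamma_0(t)=t+2+\sum_n\delta_n\chi(t-t_n-1).
\]
The functions $w$ and $x$ satisfy Eq.~\eqref{law} and have bounded derivatives,
and $0\le\gamma_0'-1=O((1+t)^{-r})$. The increasing map $\gamma_0$ translates each
day $[t_n,t_n+1]$ by $\ell_n$ onto the next day. It therefore also maps each
night $[t_n+1,t_{n+1}]$, where $x=0$, onto the next night. Hence
$x\circ\gamma_0=x$.

The values $a_n=w(t_n)\ge0$ satisfy
$a_{n+1}=e^{-\beta\ell_n}(1+a_n)\ge e^{-\beta L}$. Comparing two consecutive
instances of this recursion gives
\[
  (1-e^{-\beta\delta_n})\,a_{n+1}
  =e^{-\beta\ell_{n+1}}(a_{n+1}-a_n)-(a_{n+2}-a_{n+1}).
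\]
Along the powers of two, the left side is at least a positive constant times
$n^{-r}$. So $a_{n+1}-a_n=w(\gamma_0(t_n))-w(t_n)$ is not $o(t_n^{-r})$.

Finally, set $\gamma(t)=\gamma_0(t)-e^{-t}$. Then $\tau\ge1$, $\gamma'>1$ and
$\tau'=O((1+t)^{-r})$. Replacing $\gamma_0$ by $\gamma$ changes $x\circ\gamma_0$
and $w\circ\gamma_0$ by $O(e^{-t})$. Thus the environment is quasi-periodic of
every order, and $w-w\circ\gamma$ is not $o(t^{-r})$.
\end{proof}

\end{document}
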